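# THE PRICE OF LINEARITY: WHICH LAYERS CAN BE SIMPLIFIED IN KERNEL SPACE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernelized Dynamics Pruning replaces Transformer layers by linear operators acting on learned Fourier features. Constant features make this replacement exact and useless, so the real question is what can be achieved without collapse. We answer it for bi-Lipschitz layers of $\mathbb R^d$, optimizing over all shift-invariant kernels and all feature dimensions. For generic layers satisfying a volume condition, the threshold operator norm for vanishing error equals $\widehat\rho^{\,d/2}$, where $\widehat\rho$ is the joint spectral radius of the volume-normalized Jacobians. For smooth layers this is also the infimum of the Koopman operator norm over all nonconstant shift-invariant kernels. Operators of norm one suffice, without merging inputs, if and only if the Jacobians generate an amenable group. For slow residual layers, this means exactly that the layers are autoregressive up to similarity blocks. Finally, we determine the trade-off between norm and error for narrow kernels and show that even a constant error can require a norm exponential in $d$.

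## 1 INTRODUCTION

Neighboring layers of large language models often produce similar representations. Kernelized Dynamics Pruning (KDP; Anonymous, n.d.) interprets this as slow dynamics. It learns a Fourier feature map $\varphi$ and matrices $A_l$ with $\varphi(h_{l+1})\approx A_l\varphi(h_l)$, then decodes the result. Its $k$-step error bound contains the factor $1+B+\dots+B^{k-1}$, where $B$ bounds $\|A_l\|_{\rm op}$.

The method therefore needs small error, a moderate value of $B$, and features that retain the input. Appendix F of KDP notes the tension among these demands and sets the goal of finding a kernel that avoids information collapse. Koopman theory has studied particular kernels. Gaussian kernels exactly linearize only affine maps, whereas Sobolev kernels linearize smooth diffeomorphisms with some finite norm (see Appendix B). Neither fact tells us what an optimally learned kernel can do. This leaves the question: *which layers become linear in some non-collapsed kernel space, and at what operator norm?*

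We show that the answer is determined by the way the Jacobians act on frequencies. Our contributions are:

- **An exact threshold.** We compute the optimal norm as a joint spectral radius (Theorem 1). The main hypothesis holds for almost all weights of standard smooth feed-forward layers (Proposition 1).
- **A classification.** We characterize the blocks that can be linearized with $B=1$, the regime in which the accumulation factor is not exponential (Theorem 2). No genericity is assumed, and ReLU layers are allowed.
- **The trade-off at fixed error.** We give an exact variational formula for narrow kernels, and exhibit slow layers for which operators of subexponential norm do no better asymptotically than the zero operator (Theorem 3).

## 2 PRELIMINARIES & THEORETICAL ANALYSIS

### 2.1 PROBLEM SETUP & KERNELIZATION

**Forward Formulation.** A *block* consists of bi-Lipschitz homeomorphisms $F_1,\dots,F_K$ of $\mathbb R^d$, with $d\ge2$. A layer is *slow* if $F_l=\mathrm{id}+f_l$ with $\mathrm{Lip}(f_l)<1$. The input of layer $l$ has a probability density $\nu_l$. In Theorems 1 and 2, these densities are positive almost everywhere.

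**Kernel Model.** A *kernel* is a function $k(z)=\int\cos(\xi\cdot z)\,d\mu(\xi)$, where the *spectral measure* $\mu$ is any symmetric probability measure. A feature map takes values in a real Hilbert space and satisfies $\langle\varphi(x),\varphi(y)\rangle=k(x-y)$. Finitely supported $\mu$ gives the Fourier features of Rahimi & Recht (2007), with arbitrary frequencies. We study the population version of KDP's squared linearization loss:

$$\mathcal L_B(k)=\sum_{l=1}^K\ \inf_{\|A_l\|_{\rm op}\le B}\int\|\varphi(F_lx)-A_l\varphi(x)\|^2\,\nu_l(x)\,dx. \tag{1}$$

It depends on $\varphi$ only through $k$. A sequence of kernels is

- *non-collapsing* if $\limsup_n k_n(z)<1$ for some $z$;
- *separating* if this holds for every $z\ne0$;
- *sharp* if $k_n(z)\to0$ for every $z\ne0$.

Let $B_*$ be the infimum of the $B$ for which $\mathcal L_B(k_n)\to0$ along a non-collapsing sequence. Define $B_\sharp$ likewise with sharp sequences. Features are unit vectors, so $1\le B_*\le B_\sharp$.

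**Symbol Denotation.** We write $|\cdot|$ for the Euclidean norm and $\rho$ for the spectral radius. The space $\mathbb P$ of lines in $\mathbb R^d$ carries the uniform probability measure $\lambda$. A line is represented by a unit vector $\theta$, and $[\xi]$ is the line through $\xi$. The pushforward of a measure $\sigma$ by a matrix $J$ is $J\sigma$.

### 2.2 FREQUENCY DYNAMICS OF A LAYER

Near $x$, the feature $e^{i\xi\cdot F_l}$ oscillates at frequency $J_l(x)\xi$, where $J_l=DF_l^\top$. Let $\mathcal J$ be the union of the essential ranges of the $J_l$, a compact subset of $GL_d(\mathbb R)$. Let $\mathcal J^q$ be the set of products of $q$ of its elements. Define

$$\Gamma=\sup_{q\ge1}\ \sup_{\Pi\in\mathcal J^q}\left(\frac{\rho(\Pi)^d}{|\det\Pi|}\right)^{1/q},\qquad \Delta=\min_{J\in\mathcal J}|\det J|. \tag{2}$$

Thus $\Gamma=\widehat\rho^{\,d}$, where $\widehat\rho$ is the joint spectral radius of $\{J/|\det J|^{1/d}:J\in\mathcal J\}$. Let $\Gamma_+$ be the same supremum restricted to $\rho(\Pi)>1$, with $\Gamma_+=1$ if there is no such product. The factors of $\Pi$ may come from unrelated inputs, because translations act isometrically on features.

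We call the block *spreading* if there are $q_0$ and $c_0>0$ such that $\lambda(\mathcal J^{q_0}\theta)\ge c_0$ for every $\theta\in\mathbb P$.

An operator of norm $B$ can amplify spectral mass by at most $B^2$. The shortfall is measured by

$$\mathsf H_B(P\|Q)=\int\big(\sqrt{dP}-B\sqrt{dQ}\big)_+^2,\qquad \Phi_B(\sigma)=\sum_l\int\mathsf H_B\big(J_l(x)\sigma\,\|\,\sigma\big)\,\nu_l(x)\,dx,$$

where $\sigma$ is a finite measure on $\mathbb P$ or on $\mathbb R^d$.

### 2.3 THEORETICAL RESULTS

We first compute the threshold, then classify the case $B=1$, and finally allow a fixed error. All proofs are in Appendix C.

**Theorem 1 (Price of Linearity).** *For a spreading block,*

$$B_\sharp=\sqrt\Gamma\qquad\text{and}\qquad\sqrt{\Gamma_+}\le B_*\le\sqrt\Gamma.$$

*If $\Gamma\Delta>1$, then*

$$B_*=\sqrt\Gamma=\widehat\rho^{\,d/2}. \tag{3}$$

*If in addition the layers are smooth with bounded derivatives of all positive orders, then*

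$$\inf_{k\not\equiv1}\ \max_l\ \|C_{F_l}\|_{\mathcal H_k\to\mathcal H_k}=\widehat\rho^{\,d/2}. \tag{4}$$

*Here $C_Fu=u\circ F$ is the Koopman operator, $\mathcal H_k$ is the reproducing kernel Hilbert space of $k$, and the norm is infinite if $\mathcal H_k$ is not invariant.*

The lower bound holds under our weakest notion of non-collapse, and the upper bound under our strongest. The condition $\Gamma\Delta>1$ says that distortion outweighs volume contraction. Some hypothesis such as spreading is necessary: by Theorem 2, $\mathrm{diag}(2,\frac12)$ has $B_*=1$, although $\Gamma=4$. For neural layers, spreading is typical.

**Proposition 1 (Generic Layers Are Spreading).** *Let $f(x)=W_2\,\mathrm{act}(W_1y)$ or $f(x)=W_2(\mathrm{act}(W_1y)\odot W_3y)$, where $y=x$ or $y=x/\sqrt{\epsilon_0+|x|^2/d}$ with $\epsilon_0>0$. Suppose the hidden width is at least $d$ and the activation is real analytic and not affine. For Lebesgue-almost all weights, if $\mathrm{id}+f$ is bi-Lipschitz, then every block containing it is spreading.*

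This covers GELU and SwiGLU layers, with or without RMS normalization. The next theorem applies to every block.

**Theorem 2 (Stable Linearization).** *The following are equivalent.*

1. *$\mathcal L_1(k_n)\to0$ along a separating sequence.*
2. *$\mathcal L_1(k_n)\to0$ along a sharp sequence of finite Fourier feature maps.*
3. *The closed group $G\subset GL_d(\mathbb R)$ generated by $\mathcal J$ is amenable.*

*If the layers are slow, these are also equivalent to:*

4. *There are linear coordinates $x=(x^1,\dots,x^r)$, common to all layers, in which each component $F_l^i$ depends only on $x^1,\dots,x^i$. Whenever $\dim x^i\ge2$,*
$$F_l^i(x)=L_l^ix^i+b_l^i(x^1,\dots,x^{i-1}),$$
*where $L_l^i$ is a scalar multiple of an orthogonal matrix.*

Kernel space thus offers a real advantage, since it stably linearizes every nonlinear autoregressive layer. Among slow layers, condition 4 is the full extent of that advantage.

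The threshold in Theorem 1 can be driven by rare inputs, so one might hope that a small constant error is cheap. Take $K=1$ with any input density, and let

$$\mathcal E(B)=\inf_{(k_n)\ \text{sharp}}\ \liminf_n\mathcal L_B(k_n).$$

Call the layer *diffuse* if, for every $\theta$, the random line $[J(x)\theta]$ has a density.

**Theorem 3 (Trade-off at Fixed Error).**

*(a) For a diffuse layer, $\mathcal E(B)=\inf_\sigma\Phi_B(\sigma)$, where $\sigma$ ranges over probability measures on $\mathbb P$.*

*(b) There are absolute constants $c,\varepsilon_1,d_1>0$ with the following property. For $0<\varepsilon\le\varepsilon_1$ and $d\ge d_1$, there is a diffuse layer with $\mathrm{Lip}(f)\le2\varepsilon$ and inputs uniform on the unit ball such that, for all $B$,*

$$\mathcal E(B)\ge1-4Be^{-cd\varepsilon^2}.$$

The zero operator has loss $1$. The layer in (b) is an arbitrarily small perturbation of a random quadratic layer.

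## 3 OPTIMAL KERNEL LINEARIZATION

### 3.1 THE KERNEL AND THE OPERATOR

Two lemmas connect the loss with $\Phi_B$. Let $X=\mathbb R^d\cup\mathbb P$ be the projective compactification of frequency space.

**Lemma 1 (Frequency Lower Bound).** *If the spectral measures of $k_n$ converge weakly on $X$ to $\bar\mu$, then $\liminf_n\mathcal L_B(k_n)\ge\Phi_B(\bar\mu|_{\mathbb P})$.*

**Lemma 2 (Kernel Construction).** *Let $\sigma$ be an absolutely continuous probability measure, either on $\mathbb P$ or symmetric on $\mathbb R^d$. There are finite Fourier feature maps with $\limsup_n\mathcal L_B(k_n)\le\Phi_B(\sigma)$ and*

$$|k_n(z)|\le1/n\qquad\text{for }1/n\le|z|\le n. \tag{5}$$

The kernels approaching the threshold have spectral density proportional to $\|\xi\|_\circ^{-d}$ on a wide shell, where $\|\cdot\|_\circ$ is a nearly extremal norm for the joint spectral radius. They spend equally many features on each frequency octave. The operator is a change of variables combined with a clipped Fourier multiplier; see Equation 9.

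### 3.2 INVERSE TRANSFORMATION

These features can be decoded stably. On a ball of radius $R$, Equation 5 gives $|x-y|\le2R\|\varphi_n(x)-\varphi_n(y)\|+1/n$ for large $n$. Hence

$$\mathcal I_j(v)=\inf_{|y|\le R}\big(y_j+2R\|v-\varphi_n(y)\|\big)$$

is $2R$-Lipschitz and recovers the coordinate $x_j$ from $\varphi_n(x)$ within $1/n$.

## 4 FURTHER ANALYSIS

**One Jacobian gives a certificate.** For a spreading block, any $J\in\mathcal J$ with $\rho(J)>1$ yields

$$B_*\ge\big(\rho(J)/|\det J|^{1/d}\big)^{d/2}.$$

At $d=4096$, an expanding eigenvalue whose modulus is 1% above the geometric mean forces $B_*>7\times10^8$. Conversely, $\mathrm{Lip}(f_l)\le\varepsilon<1$ implies $B_*\le((1+\varepsilon)/(1-\varepsilon))^{d/2}$.

**Similarity does not determine the threshold.** For bounded $f$, replacing $f$ by $\tau f(\cdot/\tau)$ makes the update uniformly small as $\tau\to0$. It leaves $\mathcal J$, and hence the conclusions of Theorems 1 and 2, unchanged.

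**Below the threshold, vanishing loss means collapse.** If $B<B_*$, then for every $z$ and $\eta>0$ the loss has a positive lower bound over all kernels with $k(z)\le1-\eta$. More features or samples cannot remove it. KDP proves its Theorem 2 by applying its Lemma 1 at a fixed operator norm. Below $B_*$, the arbitrarily small loss asserted there is available only through collapse.

**Scope.** We treat deterministic invertible layers and full-dimensional inputs. Data confined to a manifold and dependence on a random attention context are not covered. The loss floor for wide kernels is not quantified, and for $\Gamma\Delta\le1$ Theorem 1 only brackets $B_*$. Our results concern the linearization objective and do not contradict KDP's benchmark scores.

## 5 CONCLUSION

Linearization in a shift-invariant kernel space is governed by the Jacobians of the layers. Amenability decides whether norm one suffices, and a joint spectral radius gives the generic price. This suggests imposing autoregressive structure on blocks that are meant to be linearized. Quantitative bounds for wide kernels remain open.

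## REFERENCES

Anonymous. KDP: Simplifying representation dynamics in kernel space. Manuscript under review, n.d.

M. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.*, 1992.

M. Burger. Kazhdan constants for SL(3,Z). *J. Reine Angew. Math.*, 1991.

O. Butterley and D. Smania. Discontinuous observables as an obstruction for small essential spectral radius. arXiv:2506.07613, 2025.

M. Colbrook, R. Moldenhauer, F. Philipp, M. Schaller, and K. Worthmann. Koopman operators on function spaces: invariance, compactness, and self-adjointness. arXiv:2611.38208, 2026.

H. Furstenberg. Noncommuting random products. *Trans. AMS*, 1963.

F. Gehring. Rings and quasiconformal mappings in space. *Trans. AMS*, 1962.

P. Gérard. Microlocal defect measures. *Comm. PDE*, 1991.

E. Gonzalez, M. Abudia, M. Jury, R. Kamalapurkar, and J. Rosenfeld. The kernel perspective on dynamic mode decomposition. arXiv:2106.00106, 2021.

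Y. Hashimoto, S. Sonoda, I. Ishikawa, A. Nitanda, and T. Suzuki. Koopman-based generalization bound: new aspect for full-rank weights. *ICLR*, 2024.

M. Ikeda, I. Ishikawa, and Y. Sawano. Boundedness of composition operators on reproducing kernel Hilbert spaces with analytic positive definite functions. *J. Math. Anal. Appl.*, 2022.

I. Ishikawa. Bounded composition operators on functional quasi-Banach spaces and stability of dynamical systems. arXiv:2105.04280, 2021.

T. Iwaniec and G. Martin. *Geometric Function Theory and Non-linear Analysis*. Oxford, 2001.

S. Kayal and A. Dashti. Decoding Transformer dynamics via Koopman subspaces. arXiv:2611.29113, 2026.

F. Köhne, F. Philipp, M. Schaller, A. Schiela, and K. Worthmann. $L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition. *SIAM J. Appl. Dyn. Syst.*, 2025.

M. Kumar and S. Kargaran. Prediction limits and Koopman closure of geometry-induced soft state abstractions. arXiv:2609.32652, 2026.

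M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

M. Liero, A. Mielke, and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 2018.

C. Moore. Amenable subgroups of semisimple groups and proximal flows. *Israel J. Math.*, 1979.

A. Paterson. *Amenability*. AMS, 1988.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indag. Math.*, 1960.

L. Tartar. H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. *Proc. Roy. Soc. Edinburgh A*, 1990.

M. Zworski. *Semiclassical Analysis*. AMS, 2012.

## APPENDIX

## A PRELIMINARIES

We use the following published results. The Fourier transform is unitary, and $a(hD)$ is the Fourier multiplier with symbol $a(h\xi)$.

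**Divergence.** $\mathsf H_B$ is a convex $f$-divergence. It is therefore jointly weakly lower semicontinuous on finite measures on a compact metric space (Liero et al., 2018, Section 2). By its definition, it is homogeneous, additive over disjoint sets, at most the mass of $P$, and zero exactly when $P\le B^2Q$.

**Joint Spectral Radius.** For a bounded set $\mathcal M$ of matrices,

$$\sup_q\sup_{\Pi\in\mathcal M^q}\rho(\Pi)^{1/q}=\inf_{\|\cdot\|_\circ}\ \sup_{M\in\mathcal M}\|M\|_\circ,$$

where the infimum is over induced operator norms (Rota & Strang, 1960; Berger & Wang, 1992). So for each $\eta>0$ there is a norm, which we may take smooth away from $0$, with

$$\|J\|_\circ^d\le(\Gamma+\eta)|\det J|\qquad(J\in\mathcal J). \tag{6}$$

**Amenability.** Compact and solvable groups are amenable, and amenability passes to closed subgroups and extensions. An amenable locally compact group has probability densities that are arbitrarily nearly left-invariant in $L^1$, uniformly over any compact set. This is Reiter's condition (Paterson, 1988).

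**Furstenberg's Lemma.** If a linear group preserves a probability measure on projective space that charges no proper subspace, then the group is bounded modulo scalars (Furstenberg, 1963).

**Liouville's Theorem.** A bi-Lipschitz homeomorphism of $\mathbb R^m$, $m\ge2$, whose derivative is almost everywhere a multiple of an orthogonal matrix is an affine similarity (Gehring, 1962; Iwaniec & Martin, 2001).

**Semiclassical Bound.** Let $F$ be a smooth layer as in Equation 4. Let $w$ be smooth, with $w\ge c(1+|\xi|)^s$ and $|\partial^\alpha w|\le C_\alpha(1+|\xi|)^{s-|\alpha|}$. The change-of-variables and $L^2$ norm theorems for semiclassical operators (Zworski, 2012, Chapters 4, 9, 13) give

$$\limsup_{h\to0}\|w(hD)C_Fw(hD)^{-1}\|_{L^2\to L^2}\le\sup_{x,\xi}\frac{w(J(x)\xi)}{w(\xi)\,|\det J(x)|^{1/2}}.$$

**Concentration.** For $x$ uniform on the unit ball, $\mathbb Ee^{u-\mathbb Eu}\le e^{C\,\mathrm{Lip}(u)^2/d}$. For standard Gaussian input, the bound is $e^{\mathrm{Lip}(u)^2/2}$ (Ledoux, 2001).

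## B RELATED WORK

**Exact Kernel Invariance.** The closest work is Ikeda et al. (2022), who show that a class of analytic shift-invariant kernels admits only affine composition maps. Gonzalez et al. (2021) treat the Gaussian kernel, and Ishikawa (2021) derives obstructions from Jacobians at periodic points. Colbrook et al. (2026) give invariance criteria for a fixed kernel and the exact norm in the Gaussian case. Köhne et al. (2025) use invariance of Sobolev spaces. Hashimoto et al. (2024) bound Sobolev Koopman norms by a power of a matrix norm divided by the square root of a determinant, and our upper bound in Equation 4 has that form. Our contribution is to optimize over every shift-invariant kernel, allow approximate invariance, and prove matching lower bounds.

**Other Obstructions.** Kumar & Kargaran (2026) certify prediction error under an operator norm constraint for a fixed representation. Butterley & Smania (2025) bound essential spectral radii over families of function spaces. Kayal & Dashti (2026) report that a Gaussian lift does not improve linear prediction of Transformer layers in their experiments.

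**Techniques.** Lemma 1 adapts the defect measures of Tartar (1990) and Gérard (1991). Passing from almost invariant spectral measures to projective measures is the classical argument for relative property (T); see Burger (1991). The structure of amenable linear groups is also classical (Moore, 1979).

## C PROOF

**Proof of Lemma 1.** It suffices to treat one layer $F$. For $g\in L^2$, define the measure

$$m^F_{g,\xi}=\big|\widehat{ge^{i\xi\cdot F}}(\zeta)\big|^2d\zeta.$$

Let $h=1/|\xi|\to0$ and $h\xi\to\theta$. The Fourier transform of the image of this measure under $\zeta\mapsto h\zeta$ is

$$\int g(x+hz)\overline{g(x)}\,e^{i\xi\cdot(F(x+hz)-F(x))}dx\ \longrightarrow\ \int|g(x)|^2e^{iz\cdot J(x)\theta}dx.$$

The convergence follows from Rademacher's theorem, continuity of translation in $L^2$, and dominated convergence. By Lévy's theorem,

$$(\zeta\mapsto\zeta/|\xi|)_*\,m^F_{g,\xi}\ \longrightarrow\ \int\delta_{J(x)\theta}\,|g(x)|^2dx. \tag{7}$$

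Since $J(x)\theta\ne0$, the map $\xi\mapsto m^F_{g,\xi}$ extends weakly continuously to $X$. Its value at $\theta\in\mathbb P$ is $\int\delta_{[J(x)\theta]}|g|^2dx$.

Realize $\varphi(x)$ as $(\cos\xi\cdot x,\sin\xi\cdot x)\in L^2(\mu;\mathbb R^2)$. By symmetry of $\mu$, the measures

$$P=\int m^F_{g,\xi}\,d\mu(\xi),\qquad Q=\int m^{\rm id}_{g,\xi}\,d\mu(\xi)$$

have densities $\|\widehat{g\,\varphi\circ F}\|^2$ and $\|\widehat{g\varphi}\|^2$. An operator $A$ on features commutes with the Fourier transform in $x$. For $\|A\|_{\rm op}\le B$, Plancherel's theorem and the triangle inequality give

$$\int|g|^2\,\|\varphi\circ F-A\varphi\|^2dx\ \ge\ \mathsf H_B(P\|Q). \tag{8}$$

Along the given sequence, $P$ and $Q$ converge weakly on $X$. Their limits restrict on $\mathbb P$ to $\int|g|^2J(x)\sigma\,dx$ and $\|g\|_2^2\,\sigma$, where $\sigma=\bar\mu|_{\mathbb P}$. Take $g=\sqrt\nu\,1_E$ and sum over a finite partition. Lower semicontinuity gives

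$$\liminf_n\mathcal L_B(k_n)\ge\sum_E\nu(E)\,\mathsf H_B\Big(\tfrac1{\nu(E)}\int_EJ(x)\sigma\,\nu(x)\,dx\ \Big\|\ \sigma\Big).$$

Choose partitions on whose cells the oscillation of $J$ tends to zero. The cell averages converge weakly to $J(x)\sigma$. Lower semicontinuity and Fatou's lemma finish the proof. ∎

**Proof of Lemma 2.** *A density on $\mathbb R^d$.* Let $\sigma$ have density $p$, and let $p_J$ be the density of $J\sigma$. Define the real function $w$ by $\widehat w=\sqrt p$. Consider the unitary operators

$$S_{x,h}u=h^{-d/2}u((\cdot-x)/h),\qquad \mathsf Uu=|\det DF|^{1/2}\,u\circ F.$$

The features $\varphi_h(x)=S_{x,h}w$ have kernel $k(z/h)$, where $k$ has spectral measure $\sigma$. They do not depend on the layer.

Partition $\mathbb R^d$, up to a null set, into finitely many sets $E_i$ on which $J(x)$ is close to some $J_i\in\mathcal J$. Put $a_i=\min(B,\sqrt{p_{J_i}/p})$, with $a_i=0$ where $p=0$, and define

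$$A_h=\mathsf U^{-1}\sum_i1_{E_i}\,a_i(hD)\,1_{E_i}. \tag{9}$$

The sum is block diagonal, so $\|A_h\|_{\rm op}\le B$. The operator is real because each $a_i$ is even.

Almost every $x\in E_i$ is a density point of $E_i$, a differentiability point of $F$, and a Lebesgue point of $DF$. At such a point, as $h\to0$,

$$S_{x,h}^{-1}1_{E_j}S_{x,h}u\to\delta_{ij}u,\qquad S_{x,h}^{-1}\mathsf US_{Fx,h}u\to|\det DF(x)|^{1/2}\,u(DF(x)\,\cdot)$$

in $L^2$. This is immediate for $u\in C_c$ and extends by density. Also $S_{x,h}^{-1}a_i(hD)S_{x,h}=a_i(D)$. Therefore

$$\|\varphi_h(Fx)-A_h\varphi_h(x)\|\to\big\|\sqrt{p_{J(x)}}-a_i\sqrt p\big\|_2.$$

When $J(x)=J_i$, the square of this limit is $\mathsf H_B(J_i\sigma\|\sigma)$. The map $J\mapsto\sqrt{p_J}\in L^2$ is uniformly continuous on $\mathcal J$. Dominated convergence and refinement of the partition give $\limsup_{h\to0}\mathcal L_B(k(\cdot/h))\le\Phi_B(\sigma)$. By the Riemann–Lebesgue lemma, $k(z/h)\to0$ uniformly away from $z=0$.

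*Finitely many features.* Fix a kernel $k$ and an operator $A$. Sampling $m$ frequencies gives kernels $k^{(m)}\to k$ locally uniformly, almost surely. Take a fine finite net of a large ball, together with its image under $F$.

Let $Y,Y_m$ have the corresponding features as columns, with polar decompositions $Y=O|Y|$ and $Y_m=O_m|Y_m|$. The Gram matrices converge, so $|Y_m|\to|Y|$. The contractions $R_m=O_mO^*$ therefore satisfy $\|R_mY-Y_m\|\to0$ and $\|R_m^*Y_m-Y\|\to0$. Thus $R_mAR_m^*$ has asymptotically no larger error than $A$ on the net.

The features are equicontinuous and the errors are at most $1+B$. Refining the net and enlarging the ball gives $\limsup_m\mathcal L_B(k^{(m)})\le\mathcal L_B(k)$. A diagonal choice of $h$ and $m$ proves the claim, including Equation 5.

*A density on $\mathbb P$.* Let $\mu_R$ be the symmetric measure with direction law $\sigma$ and an independent radius of law $dr/(r\log R)$ on $[1,R]$. Let $L$ bound $\|J^{\pm1}\|_{\rm op}$ on $\mathcal J$. On the shell $L\le r\le R/L$, the measure $J\mu_R$ equals $J\sigma\otimes dr/(r\log R)$. Its remaining mass is $2\log L/\log R$. Hence

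$$\Phi_B(\mu_R)\to\Phi_B(\sigma)\qquad(R\to\infty), \tag{10}$$

and the first case applies. ∎

Lemma 1 gives no information when spectral mass does not escape to infinity. The next lemma covers that case by examining the tail of the limiting measure.

**Lemma 3 (Tail Domination).** *In the setting of Theorem 1, suppose $\mathcal L_B(k_n)\to0$ along a non-collapsing sequence. There is a nonzero finite measure $\sigma$ on $\mathbb P$ such that, for all $q$ and $\Pi\in\mathcal J^q$,*

$$\Pi\big(1_{\{|\Pi\theta|>1\}}\,\sigma\big)\le B^{2q}\sigma. \tag{11}$$

*For a sharp sequence, the indicator can be omitted.*

*Proof.* Pass to a subsequence with $\mu_n\to\mu$ on $X$. If $\mu(\mathbb P)>0$, take $\sigma=\mu|_{\mathbb P}$. Lemma 1 gives $J_l(x)\sigma\le B^2\sigma$ almost everywhere. By continuity this holds throughout $\mathcal J$, and we iterate. Sharp sequences fall under this case, because

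$$\int e^{-|\xi|^2/2}d\mu_n=\mathbb E\,k_n(Z)\to0\quad\text{for }Z\sim\mathcal N(0,I),$$

which forces $\mu(\mathbb P)=1$.

Now suppose $\mu(\mathbb P)=0$. Then $k_n\to k$ pointwise, and $k\not\equiv1$. Along a further subsequence the errors vanish almost everywhere. For points $x_i$ in a set of full measure, we obtain

$$\sum_{i,j}c_ic_j\,k(F_lx_i-F_lx_j)\le B^2\sum_{i,j}c_ic_j\,k(x_i-x_j).$$

Continuity extends this to all points. Thus $\varphi\circ F_l=A_l\varphi$ with $\|A_l\|_{\rm op}\le B$. Translations act orthogonally on features. For any composite $\Psi$ of $q$ layers and arbitrary translations, Equation 8 therefore gives

$$\int m^\Psi_{g,\xi}\,d\mu\le B^{2q}\int m^{\rm id}_{g,\xi}\,d\mu. \tag{12}$$

*The support $S$ of $\mu$ is unbounded.* Suppose it is bounded. Take $g=g_0(\cdot/R)$, where $g_0$ is Schwartz, $g_0(0)=1$, and $\widehat g_0$ is supported in the unit ball. By Equation 12 and continuity in $\xi$, the spectrum of $ge^{i\xi\cdot F_l}$ lies within $1/R$ of $S$ for every $\xi\in S$. Letting $R\to\infty$ shows that $e^{i\xi\cdot F_l}$ has spectrum in $S$.

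By the Paley–Wiener–Schwartz theorem, this function extends to an entire function $u$ of exponential type. It has no zeros because $u(z)\overline{u(\bar z)}=1$. It is therefore the exponential of an affine function, so $J_l(x)\xi$ is a constant element of $S$. Iterating, $\mathcal J^{q_0}\xi$ is finite. Since $S\ne\{0\}$, this contradicts spreading.

*Passing to the tail.* Let $\sigma$ be a weak limit point of $\mu(\,\cdot\mid|\xi|>R)$ as $R\to\infty$. It is a probability measure on $\mathbb P$. Let $\widehat g$ be supported in a ball of radius $r$ about $0$. Take a continuous $a\ge0$ on $\mathbb P$, and a continuous $\chi$ with $0\le\chi\le1$ that vanishes on $[0,1+\eta]$.

Test Equation 12 against $a([\zeta])1_{\{|\zeta|>R+r\}}$. Only $|\xi|>R$ contributes on the right. When $\eta R>r$, discarding nonnegative terms on the left gives

$$\int_{|\xi|>R}\!\int a([\zeta])\,\chi\big(|\zeta|/|\xi|\big)\,dm^\Psi_{g,\xi}\,d\mu\ \le\ B^{2q}\int_{|\xi|>R}\!\int a([\zeta])\,dm^{\rm id}_{g,\xi}\,d\mu.$$

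Divide by $\mu(|\xi|>R)$ and apply Equation 7. With $M(x)=D\Psi(x)^\top$, the limit is

$$\int|g|^2\int a([M\theta])\,\chi(|M\theta|)\,d\sigma\,dx\le B^{2q}\,\|g\|_2^2\int a\,d\sigma.$$

Such $g$ are dense in $L^2$. Hence $\int a([M\theta])\chi(|M\theta|)\,d\sigma\le B^{2q}\int a\,d\sigma$ for almost every $x$.

Given $\Pi\in\mathcal J^q$, choose for each factor a set of positive measure on which the relevant Jacobian is close to that factor. Choose the translations successively so that a set of inputs of positive measure visits these sets in order. This is possible because bi-Lipschitz maps preserve null sets. There $M(x)$ is close to $\Pi$, so the inequality holds for $\Pi$ by continuity. Let $\chi\uparrow1_{(1,\infty)}$. ∎

**Proof of Theorem 1.** We use the following change of variables. If $\sigma=u\lambda$, then $M\sigma$ has density

$$u(\theta)\,|M\theta|^d/|\det M|\qquad\text{at }[M\theta]. \tag{13}$$

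*Upper bound.* Take the norm in Equation 6 and $u(\theta)\propto\|\theta\|_\circ^{-d}$. Equation 13 gives $J\sigma\le(\Gamma+\eta)\sigma$ for all $J\in\mathcal J$. So $\Phi_B(\sigma)=0$ when $B^2=\Gamma+\eta$, and Lemma 2 gives $B_\sharp\le\sqrt\Gamma$.

*Lower bound.* Let $\sigma$ be given by Lemma 3, and fix $\Pi\in\mathcal J^q$ with $\rho(\Pi)>1$. Outside a proper subspace, $|\Pi^j\theta|^{1/j}\to\rho(\Pi)$. We first show that $\sigma$ has a bounded density.

Let $L$ bound $\|J^{\pm1}\|_{\rm op}$ on $\mathcal J$. Choose $j_0$ so that $Z=\{\theta:|\Pi^{j_0}\theta|\ge2L^{q_0}\}$ has measure at least $1-c_0/2$. For every $\theta$, the set

$$Y_\theta=\Pi^{j_0}\big(Z\cap\mathcal J^{q_0}\theta\big)$$

has measure at least some $c_1>0$ independent of $\theta$. Each $y\in Y_\theta$ equals $[M\theta]$ for some $M\in\mathcal J^{q_1}$ with $|M\theta|\ge2$, where $q_1=qj_0+q_0$.

Let $U(\theta,r)$ denote a ball in $\mathbb P$. For small $r$, uniformly in $\theta$ and $M$, we have $|M\theta'|>1$ on $U(\theta,r)$, and $M$ maps this ball into $U(y,Cr)$. Equation 11 gives

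$$\sigma(U(\theta,r))\le B^{2q_1}\sigma(U(y,Cr)).$$

Integrating over $y\in Y_\theta$ and using Fubini's theorem,

$$c_1\,\sigma(U(\theta,r))\le B^{2q_1}\int\sigma(U(y,Cr))\,d\lambda(y)\le C'r^{d-1}.$$

Hence $\sigma=u\lambda$ with $0\ne u\in L^\infty$. Equations 11 and 13 now give, for almost every $\theta$ and all large $j$,

$$u(\theta)\,|\Pi^j\theta|^d/|\det\Pi|^j\le B^{2qj}\|u\|_\infty.$$

Choose such a $\theta$ with $u(\theta)>0$ and take $j$-th roots. We obtain $\rho(\Pi)^d/|\det\Pi|\le B^{2q}$, so $B_*^2\ge\Gamma_+$.

For a sharp sequence there is no indicator in Equation 11. The same argument, with $Y_\theta=\mathcal J^{q_0}\theta$, then applies to every $\Pi$ and gives $B_\sharp^2\ge\Gamma$.

If $\Gamma\Delta>1$, every product nearly attaining the supremum in Equation 2 has $\rho(\Pi)^d>\Delta^{-q}|\det\Pi|\ge1$. Hence $\Gamma_+=\Gamma$, which proves Equation 3.

*Exact invariance.* If $k\not\equiv1$ and $\|C_{F_l}\|\le B$ for all $l$, the adjoints give $\mathcal L_B(k)=0$. So $B\ge B_*$.

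Conversely, let $\beta$ be a narrow symmetric mollification of $\max(1,t)$. On $t>0$, $\beta$ is nondecreasing and $\beta(t)/t$ is nonincreasing. For $s>d/2$, put $w(\xi)=\beta(\|\xi\|_\circ)^s$. The kernel with spectral density proportional to $w(h\xi)^{-2}$ has Hilbert norm proportional to $\|w(hD)u\|_2$. By the semiclassical bound, the limit superior of its squared Koopman norms as $h\to0$ is at most

$$\max_{J\in\mathcal J}\ \max(1,\|J\|_\circ)^{2s}/|\det J|.$$

As $s\downarrow d/2$, this tends to a value at most $\max(1/\Delta,\Gamma+\eta)=\Gamma+\eta$. Let $\eta\downarrow0$. ∎

**Proof of Proposition 1.** Consider $\Theta(t,x_1,\dots,x_q)=tJ(x_1)\cdots J(x_q)$. If its differential has rank $d^2$ somewhere, then $\mathbb R\cdot\mathcal J^q$ contains a ball of matrices, which implies spreading. The map is jointly analytic in its arguments and the weights. It therefore suffices to find one choice of weights, not necessarily giving an invertible layer, with full rank somewhere.

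First let $y=x$. Use $d$ hidden units, with $W_1=W_3=I$ and $W_2$ the cyclic shift. Then $DF=I+W_2\Lambda(x)$, where $x\mapsto\Lambda(x)$ is somewhere a local diffeomorphism into the diagonal matrices.

Treat $\Lambda_1,\dots,\Lambda_q$ as free variables, so that $\Theta$ becomes a polynomial map. A diagonal matrix with one nonzero entry produces an elementary matrix $I+sE_{i+1,i}$, with indices modulo $d$. Iterated commutators of these give all elementary matrices. By Gaussian elimination, the image contains $\mathbb R\cdot SL_d(\mathbb R)$ for large $q$. By Sard's theorem the polynomial map has full rank somewhere, hence on a dense open set. This set meets the open set of attainable $\Lambda_i$.

With normalization, multiply $W_1,W_3$ by $\sqrt{\epsilon_0}/\tau$ and $W_2$ by $\tau$. The resulting branch $f_\tau$ satisfies $f_\tau(\tau x)/\tau\to f(x)$ in $C^2_{\rm loc}$, where $f$ is the example just constructed. Full rank persists for small $\tau$. ∎

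**Proof of Theorem 2.** The implication 2 ⇒ 1 is immediate.

*3 ⇒ 2.* Let $v$ be a Reiter density on $G$ that is $\eta$-invariant under $\mathcal J$, and let $\gamma$ be the standard Gaussian measure. The measure $\mu=\int_Gg\gamma\,v(g)\,dg$ is symmetric and absolutely continuous. For $J\in\mathcal J$ it satisfies $\mathsf H_1(J\mu\|\mu)\le\|J\mu-\mu\|_1\le\eta$. Apply Lemma 2 and let $\eta\to0$.

*1 ⇒ 3. Step 1: sharpening.* Replace $\varphi$ by $((1,\varphi)/\sqrt2)^{\otimes p}$ and $A$ by $(1\oplus A)^{\otimes p}$. The norm stays at most one, and the pointwise error grows by a factor of at most $p$. Choose $p_n\to\infty$ with $p_n^2\mathcal L_1(k_n)\to0$. The kernels $((1+k_n)/2)^{p_n}$ are sharp, so we may assume that $(k_n)$ is sharp.

*Step 2: invariant measures.* Let $V\ne0$ be invariant under $G^\top$, so that $G$ acts on $V^*=\mathbb R^d/V^\perp$. We claim that $G$ preserves a probability measure on the lines of $V^*$. This is trivial if $\dim V=1$.

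Otherwise, note that $F_l$ maps each leaf $y+V$ into $F_l(y)+V$, since its transverse component has zero derivative along $V$. The map $v\mapsto F_l(y+v)-F_l(y)$ is bi-Lipschitz, and it is onto $V$ by invariance of domain. By Fubini's theorem, along a subsequence its loss tends to zero for almost every $y\in V^\perp$.

By shift invariance, the kernel on every leaf is the same kernel $k_n|_V$, and this sequence is sharp. Along a further subsequence, its spectral measures converge to a probability measure $\sigma$ on the lines of $V^*$. Lemma 1, applied on each leaf, gives $J_l(x)\sigma\le\sigma$ almost everywhere. Both sides have mass one, so $\sigma$ is $G$-invariant.

*Step 3: similarity blocks.* Consider the subspaces of $V^*$ of least dimension that have positive $\sigma$-mass. Distinct ones intersect in null sets, so finitely many attain the maximal mass, and $G$ permutes these. Let $G_0$ be the normal subgroup of finite index that fixes each of them.

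For a homomorphism $\chi:G_0\to(0,\infty)$, define the $G_0$-invariant subspace

$$W_\chi=\Big\{\xi\in V^*:\ \sup_{g\in G_0}|g\xi|/\chi(g)<\infty\Big\}.$$

Furstenberg's lemma, applied to one of the chosen subspaces, shows that some $W_\chi$ is nonzero. On any nonzero subquotient of $W_\chi$, all eigenvalues of $g$ have modulus $\chi(g)$. Different $W_\chi$ thus share no composition factor, and their sum is direct.

The group $G$ permutes the finitely many nonzero $W_\chi$. The subgroup fixing each of them contains $G_0$ with finite index. It is therefore bounded modulo scalars on each $W_\chi$, and acts there by similarities for a suitable inner product.

*Step 4: induction.* Start with $V=\mathbb R^d$. Replace $V$ by the annihilator in $V$ of $\bigoplus_\chi W_\chi$, which is a smaller invariant subspace, and repeat. We obtain a subgroup of finite index in $G$ that is block triangular with similarities on the diagonal. The group of all such matrices has a solvable normal subgroup with compact quotient. Hence $G$ is amenable. This also proves 4 ⇒ 3.

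*1 ⇒ 4 for slow layers.* Every eigenvalue of $J\in\mathcal J$ has positive real part. If $J$ moved some of the $W_\chi$ in a nontrivial cycle, its trace on their direct sum would vanish, which is impossible. So $G$ itself has the block triangular form of Step 4.

In the corresponding coordinates, $F_l^i$ depends only on $x^1,\dots,x^i$. As a function of $x^i$, it is the identity plus a strict contraction in the induced subquotient norm, hence a bi-Lipschitz homeomorphism. If $\dim x^i\ge2$, Liouville's theorem makes it an affine similarity for almost every $(x^1,\dots,x^{i-1})$. Its linear part cannot vary with these coordinates, since letting $|x^i|\to\infty$ would violate the Lipschitz bound. Continuity gives condition 4 everywhere. ∎

**Proof of Theorem 3.** *(a)* Let $e\le1$ be the infimum of $\Phi_B$ over absolutely continuous probability measures on $\mathbb P$. Lemmas 1 and 2 give $\inf_\sigma\Phi_B(\sigma)\le\mathcal E(B)\le e$.

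Write $\sigma=\sigma_a+\sigma_s$, where $\sigma_a$ is absolutely continuous and $\sigma_s$ is carried by a $\lambda$-null set $N$. Diffuseness gives $J(x)\sigma_s(N)=0$ almost surely. So $J(x)\sigma_s$ is singular to both $\lambda$ and $\sigma$, and

$$\Phi_B(\sigma)=\Phi_B(\sigma_a)+\sigma_s(\mathbb P)\ge e.$$

*(b) A Schur test.* For $\alpha>0$, put

$$S_\pm=\sup_\theta\ \mathbb E\big[\,|\det J|^{\pm1/2}\,|J^{\pm1}\theta|^{-\alpha}\big].$$

Let $\mu$ have density $p$ on $\mathbb R^d$. Apply Cauchy–Schwarz with the weight $(|\xi|/|J\xi|)^\alpha$ and its inverse, and substitute $\zeta=J\xi$ in the second factor. This gives

$$\mathbb E\int\sqrt{p(\xi)\,p(J\xi)\,|\det J|}\,d\xi\le\sqrt{S_+S_-}.$$

Since $(\sqrt a-B\sqrt b)_+^2\ge a-2B\sqrt{ab}$, we get $\Phi_B(\mu)\ge1-2B\sqrt{S_+S_-}$. For a diffuse layer, Equation 10 and the proof of (a) yield

$$\mathcal E(B)\ge1-2B\sqrt{S_+S_-}. \tag{14}$$

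*The layer.* For a symmetric 3-tensor $T$, let $T[\theta]$ be the matrix obtained by contraction with $\theta$. There is an absolute $\kappa>0$ such that, for large $d$, some $T$ satisfies

$$\|T[\theta]\|_{\rm op}\le1,\qquad\|T[\theta]\|_F^2\ge\kappa d,\qquad|\mathrm{tr}\,T[\theta]|\le\sqrt d$$

for all unit $\theta$. To see this, let $T_0$ be the symmetrization of a standard Gaussian tensor. A net argument gives $\sup_\theta\|T_0[\theta]\|_{\rm op}\le C\sqrt d$ with high probability. For fixed $\theta$, $\|T_0[\theta]\|_F$ is a 1-Lipschitz function of the Gaussian entries with second moment at least $d^2/6$. It therefore exceeds $d/3$ with probability $1-e^{-cd^2}$, and a net of size $e^{O(d)}$ gives the uniform lower bound $d/4$. Finally, $\mathbb E\sup_\theta(\mathrm{tr}\,T_0[\theta])^2\le d^2$. Take $T=T_0/(C\sqrt d)$ with $C$ large.

On the unit ball, let $f(x)=\frac\varepsilon2T[x]x$, so that $J=I+\varepsilon T[x]$. Put $a=\theta^\top T[x]\theta$ and $b=|T[x]\theta|^2$. Then

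$$\log|J\theta|=\varepsilon a+\varepsilon^2\big(\tfrac12b-a^2\big)+O(\varepsilon^3),\qquad \log|J^{-1}\theta|=-\varepsilon a+\varepsilon^2\big(\tfrac32b-a^2\big)+O(\varepsilon^3).$$

Since $\mathbb Exx^\top=I/(d+2)$, we have $\mathbb Ea=0$, $\mathbb Ea^2\le1/d$ and $\mathbb Eb\ge\kappa/2$. For small $\varepsilon$ and large $d$, both logarithms have mean at least $\kappa\varepsilon^2/8$. Both are $C\varepsilon$-Lipschitz in $x$.

The function $\log\det J$ has directional derivatives $\varepsilon\,\mathrm{tr}(J^{-1}T[v])$, so it is $\varepsilon(\sqrt d+2\varepsilon d)$-Lipschitz. Take $\alpha=sd$ and apply concentration. The mean of $\log\det J$ cancels between $S_+$ and $S_-$, leaving

$$\log(S_+S_-)\le-d\varepsilon^2\big(s\kappa/4-Cs^2-C/d-C\varepsilon^2\big).$$

Choose $s$ small, then $\varepsilon_1$ small and $d_1$ large. This gives $\sqrt{S_+S_-}\le e^{-cd\varepsilon^2}$.

*Diffuseness.* Add $\tau\sum_{j=1}^{2d}v_j\cos(w_j\cdot x)$ to $f$. Choose the vectors so that any $d$ of the $v_j$ are linearly independent, any $d$ of the $w_j$ are linearly independent, and all the $w_j$ are independent over $\mathbb Q$. The derivative of $x\mapsto J(x)\theta$ is

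$$\varepsilon T[\theta]-\tau\sum_j(\theta\cdot v_j)\cos(w_j\cdot x)\,w_jw_j^\top.$$

At least $d$ of the numbers $\theta\cdot v_j$ are nonzero. By the Cauchy–Binet formula, the determinant of this matrix is a polynomial in the cosines whose degree-$d$ part is nonzero. By Kronecker's theorem, the vector of cosines has dense range in $[-1,1]^{2d}$.

The determinant is therefore a nonzero analytic function on $\mathbb R^d$, and it vanishes only on a null set. So $J(x)\theta$ has a density for every $\theta$. For small $\tau>0$, each $S_\pm$ at most doubles and $\mathrm{Lip}(f)\le2\varepsilon$ on the ball. Extend $f$ to $\mathbb R^d$ by Kirszbraun's theorem and apply Equation 14. ∎
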